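# An elementary convergence proof for the bundle method for maximal monotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Burachik, Sagastizábal and Svaiter proposed a bundle method for finding a zero of a maximal monotone operator on $\mathbb{R}^N$ that is defined everywhere and has at least one zero. They proved that the iterates either end at a zero or converge to one. We give a short proof of this theorem, for the same algorithm and under the same assumptions. We show that, unless the method stops, the radius selecting its sub-bundle takes arbitrarily small values. One use of maximality then settles the finite and the infinite case together. Neither enlargements nor a transportation formula are needed, and the inner loops require no separate termination proof.

**Keywords:** bundle methods, maximal monotone operators, projection methods, Fejér monotonicity.

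**AMS subject classification:** Primary: 65K05; Secondary: 47H05, 90C25.

## 1 Introduction and motivation

Let $T$ be a maximal monotone operator defined on all of $\mathbb{R}^N$, and suppose that the inclusion

$$0\in T(x) \tag{1}$$

has a solution. The operator is known through an oracle, which returns one element of $T(z)$ at any requested point $z$.

The bundle strategy (BS) of Burachik, Sagastizábal and Svaiter [5] solves (1) by successive projections onto halfspaces containing the solutions. To find such a halfspace, it takes the stored oracle answers obtained within distance $R2^{-j}$ of the iterate $x^k$, and computes their shortest convex combination $s$. If $\|s\|\le\tau2^{-j}$, it increases $j$. Otherwise it searches along $-s$, and either finds a halfspace (a serious step) or stores a new answer (a null step). The main result of [5], Theorem 4.8, says that $\{x^k\}$ either ends at a solution or converges to one.

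The proof in [5] rests on the enlargement $T^\varepsilon$ of [3], the closedness of its graph, and the transportation formula of [4]; see [2] for this theory. These tools are used twice. They first show that the inner loops terminate at a point that is not a solution. Then, once the final value $j_k$ of $j$ in iteration $k$ has been shown to tend to infinity, they identify a cluster point as a solution. Nagesseur [10] relies on the same tools for a variant of the method.

Our argument looks at a run as a whole, and does not ask whether any particular iteration terminates. It consists of three observations:

- serious steps bring the iterate closer to every solution, by an amount controlled by $j$;
- a run that does not stop cannot keep $j$ bounded;
- the iterates at which $j$ takes a step upwards, one chosen for each value of $j$, cluster at a solution.

It does not matter whether these iterates are distinct. For this reason an endless inner loop and an infinite sequence of serious steps are covered by the same lines, and termination of the inner loops becomes a consequence of the theorem. The passage to the limit needs only the one-line Lemma 2.2 below.

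The individual estimates are classical. The one for serious steps comes from [5]. The one for null steps goes back to Wolfe [12] and underlies [7, Lemma IX.2.1.1]. Averaging monotonicity inequalities, as in Lemma 2.2, is familiar from ergodic convergence proofs [1], and it is also the idea behind the transportation formula. Our contribution is the shorter route through these estimates.

Section 2 fixes the assumptions and proves the averaging inequality. Section 3 states (BS), and Section 4 proves its convergence. In Section 5 we record what the proof requires of the algorithm and discuss related analyses.

## 2 Preliminary results

### 2.1 Notation and assumptions

We write $\operatorname{gph}T:=\{(a,b): b\in T(a)\}$ and $\mathcal S:=\{x:0\in T(x)\}$. The operator $T$ is *monotone* if $\langle b-w,a-z\rangle\ge0$ for all $(a,b),(z,w)\in\operatorname{gph}T$. It is *maximal monotone* if, in addition, no pair can be added to its graph without destroying this property.

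As in [5], we assume throughout that $T$ is maximal monotone, that $T(x)\neq\emptyset$ for every $x\in\mathbb{R}^N$, and that $\mathcal S\ne\emptyset$.

We use three textbook facts. The first is Minty's way of recognizing a solution [9], and the second is a special case of Rockafellar's local boundedness theorem [11]. Proofs are included so that nothing below depends on a citation.

**Proposition 2.1**

*(i) If $\langle b,\bar x-a\rangle\le0$ for all $(a,b)\in\operatorname{gph}T$, then $\bar x\in\mathcal S$.*

*(ii) $T$ maps bounded sets to bounded sets.*

*(iii) If $s$ is the element of least norm of a convex set $C$, then $\langle w,s\rangle\ge\|s\|^2$ for all $w\in C$.*

**Proof.** (i) The hypothesis says that adding $(\bar x,0)$ to the graph preserves monotonicity.

(ii) Given $r>0$, fix $b_a\in T(a)$ for each vertex $a$ of the cube $[-r-1,r+1]^N$. For $z\in[-r,r]^N$ and $w\in T(z)$, take a vertex $a$ with $a_iw_i\ge0$ for all $i$. Then $\|w\|\le\sum_i|w_i|\le\langle w,a-z\rangle\le\langle b_a,a-z\rangle$, and the last term is bounded independently of $(z,w)$.

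(iii) The function $t\mapsto\|s+t(w-s)\|^2$ is minimal over $[0,1]$ at $t=0$, so its derivative there is nonnegative. □

### 2.2 An averaging inequality

The next lemma takes the place of the theory of $T^\varepsilon$.

**Lemma 2.2** *Let $s$ be a convex combination of vectors $w^i\in T(z^i)$, where $\|z^i-x\|\le\rho$ and $\|w^i\|\le M$ for all $i$. Then*

$$\langle b,x-a\rangle\le\langle s,x-a\rangle+(M+\|b\|)\rho\qquad\text{for all }(a,b)\in\operatorname{gph}T.$$

**Proof.** By monotonicity, $\langle b-w^i,x-a\rangle\le\langle b-w^i,x-z^i\rangle\le(M+\|b\|)\rho$. Now average over $i$. □

## 3 The bundle strategy (BS)

Here is the algorithm of [5, §3.2]. We have only dropped the counters that label intermediate quantities.

**Initialization.** Fix $\tau,R>0$, $\sigma\in(0,1)$ and $x^0\in\mathbb{R}^N$. Put $k:=0$ and $\mathcal B:=\emptyset$.

**Step 0 (stopping test).** Obtain $u\in T(x^k)$. If $u=0$, STOP. Otherwise add $(x^k,u)$ to $\mathcal B$ and put $j:=0$.

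**Step 1 (search direction).** Let $s$ be the element of least norm of

$$C:=\operatorname{conv}\{w:(z,w)\in\mathcal B,\ \|z-x^k\|\le R2^{-j}\}.$$

If $\|s\|\le\tau2^{-j}$, put $j:=j+1$ and repeat Step 1.

**Step 2 (line search).** For $l=0,1,\dots,j+1$, put $y:=x^k-R2^{-l}s/\|s\|$ and obtain $v\in T(y)$, leaving this loop as soon as $\langle v,s\rangle>\sigma\|s\|^2$. Keep the last $l$, $y$ and $v$.

**Step 3 (update).**

- (a) *Null step.* If $\langle v,s\rangle\le\sigma\|s\|^2$, add $(y,v)$ to $\mathcal B$ and go to Step 1, with $j$ unchanged.
- (b) *Serious step.* Otherwise put
$$x^{k+1}:=x^k-\frac{\langle v,x^k-y\rangle}{\|v\|^2}\,v,$$
increase $k$ by one and go to Step 0. □

**Remark 3.1** We call $j$ the *level*. The following can be read off the algorithm.

- The polytope $C$ contains $u$, so $s$ exists. Steps 2 and 3 are entered only with $\|s\|>\tau2^{-j}$, and $v\neq0$ in a serious step. Thus every instruction can be carried out.
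- While $k$ is fixed, the level never decreases.
- A null step has $l=j+1$, hence $\|y-x^k\|\le R2^{-j}$. Its vector $v$ therefore belongs to all later sets $C$, as long as $k$ and $j$ do not change. □

## 4 Convergence Analysis

Fix a run of (BS), with arbitrary oracle answers. The sequence $\{x^k\}$ may be finite or infinite. We start with the serious steps.

**Lemma 4.1** *For every $x^*\in\mathcal S$, a serious step at level $j$ satisfies*

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\left(\frac{\sigma\tau R\,2^{-2j-1}}{\|v\|}\right)^2. \tag{2}$$

*Consequently $\{x^k\}$ is bounded, and some $M>0$ bounds the norms of all oracle answers of the run.*

**Proof.** Since $l\le j+1$, $\langle v,s\rangle>\sigma\|s\|^2$ and $\|s\|>\tau2^{-j}$, we have

$$\gamma:=\langle v,x^k-y\rangle=R2^{-l}\,\frac{\langle v,s\rangle}{\|s\|}>\sigma\tau R\,2^{-2j-1}.$$

Monotonicity gives $\langle v,y-x^*\rangle\ge0$, that is, $\langle v,x^k-x^*\rangle\ge\gamma$. Hence

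$$\|x^{k+1}-x^*\|^2=\|x^k-x^*\|^2-\frac{2\gamma\langle v,x^k-x^*\rangle-\gamma^2}{\|v\|^2}\le\|x^k-x^*\|^2-\frac{\gamma^2}{\|v\|^2},$$

which proves (2). As $\mathcal S\neq\emptyset$, the iterates are bounded. The oracle is called only within distance $R$ of an iterate, so Proposition 2.1(ii) provides $M$. □

The second lemma deals with all the loops of (BS) at once.

**Lemma 4.2** *If (BS) does not stop, the level is unbounded over the run.*

**Proof.** Suppose that the level never exceeds $J$, and fix $x^*\in\mathcal S$. By (2), each serious step lowers $\|x^k-x^*\|^2$ by at least $(\sigma\tau R2^{-2J-1}/M)^2$. So $k$ is eventually constant. After that the level is nondecreasing and bounded, so it too is eventually constant, say equal to $j$.

From then on the run is an infinite succession of null steps, with vectors $(s^n,v^n)$, $n=1,2,\dots$. Let $m<n$. By Remark 3.1, $v^m$ lies in the set $C$ whose element of least norm is $s^n$. Proposition 2.1(iii) and the null step test give

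$$\langle v^m,s^n\rangle\ge\|s^n\|^2,\qquad\langle v^n,s^n\rangle\le\sigma\|s^n\|^2.$$

Subtracting and using the Cauchy–Schwarz inequality, we get

$$\|v^m-v^n\|\ge(1-\sigma)\|s^n\|>(1-\sigma)\tau2^{-j}.$$

Thus the bounded sequence $\{v^n\}\subset\mathbb{R}^N$ has no convergent subsequence, which is impossible. □

We can now prove the theorem of [5].

**Theorem 4.3** *Let $T$ be maximal monotone and defined on all of $\mathbb{R}^N$, with $\mathcal S\ne\emptyset$. Then the sequence $\{x^k\}$ generated by (BS) either is finite with its last element in $\mathcal S$, or converges to a point of $\mathcal S$.*

**Proof.** If (BS) stops, then $0=u\in T(x^k)$ and we are done. Otherwise Lemma 4.2 applies. The level starts at $0$ and rises only in unit steps, so for every $j\ge0$ there is a moment at which it rises from $j$ to $j+1$. Let $\xi^j$ be the current iterate at such a moment; the points $\xi^j$ need not be distinct.

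At that moment $\|s\|\le\tau2^{-j}$. Lemma 2.2, with $x=\xi^j$ and $\rho=R2^{-j}$, yields

$$\langle b,\xi^j-a\rangle\le2^{-j}\Big(\tau\|\xi^j-a\|+R(M+\|b\|)\Big)\qquad\text{for all }(a,b)\in\operatorname{gph}T. \tag{3}$$

The bounded sequence $\{\xi^j\}$ has a subsequence converging to some $\bar x$. Along it, (3) gives $\langle b,\bar x-a\rangle\le0$ for each $(a,b)\in\operatorname{gph}T$. Hence $\bar x\in\mathcal S$ by Proposition 2.1(i).

By (2) with $x^*=\bar x$, the distances $\|x^k-\bar x\|$ are nonincreasing in $k$. Their infimum is $0$, because every $\xi^j$ is an iterate. So the last iterate equals $\bar x$ if $\{x^k\}$ is finite, and $x^k\to\bar x$ if it is infinite. □

## 5 Conclusions and Perspectives

The convergence of (BS) follows from the definition of maximal monotonicity, the projection inequality and the Bolzano–Weierstrass theorem. We add some comments on the proof.

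1. The statements about inner loops in [5] come out as consequences. If $x^k\notin\mathcal S$, then $x^k$ is not the last iterate, by Theorem 4.3, so a serious step occurs after finitely many operations. If $x^k\in\mathcal S$, no serious step can occur, since (2) would fail for $x^*=x^k$.

2. Little of the bundle is used. The proof is unchanged if $C$ is built from any nonempty selection of the stored pairs within distance $R2^{-j}$ of $x^k$, provided it includes the null step pairs obtained since $k$ or $j$ last changed. Likewise, the line search may be reduced to the single trial $l=j+1$.

3. Finite dimension is used in Proposition 2.1(ii) and in the two compactness arguments of Section 4. As in [5], nothing is asserted about infinite dimensions or rates of convergence.

We close with the nearest precedents for the plan of the proof. For descent methods based on the Goldstein subdifferential, it is standard to reduce a radius and a tolerance infinitely often and to take a cluster point of the points where the reductions occur; see the introduction of [6]. To our knowledge, Konnov's combined relaxation method [8], which [5] identifies as a close relative of (BS) with a two-element bundle, is analyzed along these lines too. We claim no novelty for this plan. The present note shows that it applies to (BS) as it stands, although (BS) resets its level after every serious step. It also shows that Lemma 2.2 suffices for the limit, with no semicontinuity property of $T$ or of an enlargement.
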